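# Exact Convergence Rates and Optimal Barriers for a Class of Degenerate Convex Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether the choice of the barrier can replace growth conditions in error estimates for interior penalty methods. We treat convex programs whose functions have Hessians with constant kernels, such as quadratically constrained programs. We assume the Slater condition and a nonempty bounded solution set with no strictly feasible point. For every barrier at least as steep as the logarithmic one, the distance to the solution has the exact order of the largest slack of an active constraint. For logarithmic and power barriers, we find the exact convergence rate of every such problem, and we determine the best rate exponent over all admissible barriers. If the gradient of the objective does not vanish at the solutions, the barrier $\exp(\ln^2(1+1/t))$ makes the distance linear in the duality gap, however degenerate the problem is. We characterize the barriers with this property.

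## 1 Introduction and Preliminaries

This note concerns the convex program

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

and its approximation by the interior penalty subproblems [6]

$$\text{minimize } \varphi_\sigma(x)=f(x)+\sigma\sum_{i=1}^m b(-G_i(x))\quad\text{subject to } x\in D^0,\tag{2}$$

where $D^0=\{x\mid G(x)<0\}$ and $\sigma>0$. Let $S$ be the solution set of (1) and $\bar f$ its optimal value. Put $\beta=-b'$. A solution $x_\sigma$ of (2) determines slacks, multipliers and a computable duality gap:

$$s_i=-G_i(x_\sigma),\qquad \mu_i=\sigma\beta(s_i),\qquad \delta_\sigma=\sum_{i=1}^m\mu_is_i .$$

Izmailov and Solodov [8] estimated the distance from $x_\sigma$ to its limit $\bar x$ for the logarithmic barrier $-\ln t$ and the inverse barrier $1/t$. For convex problems, their results take the same form for both barriers: $\|x_\sigma-\bar x\|$ is $O(\delta_\sigma)$ under linear growth of $f$ on $D$, and $O(\delta_\sigma^{1/2})$ under quadratic growth. This suggests that the exponent is determined by the problem alone. Our question is whether that is so. *Can a suitable barrier do the work of a growth condition, and which barrier is then the best?*

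The closest earlier results are the following. At regular solutions, the rate $\sigma^{1/(q+1)}$ for the barrier $t^{-q}$ is classical [6, 9]. Without strict complementarity, the logarithmic barrier has rate $\sigma^{1/2}$ for monotone linear complementarity problems [11], and for nonlinear programs satisfying a second-order sufficient condition and the Mangasarian–Fromovitz constraint qualification (MFCQ) [16].

For convex quadratic data, the error bound of Wang and Pang [15] gives $\operatorname{dist}(x_\sigma,S)=O(\delta_\sigma^{2^{-d}})$, where $d$ is a degree of singularity. Sturm [13] proved the analogous bound for semidefinite systems. Worst-case rates for the semidefinite central path are studied in [2], and [12] shows that a large singularity degree forces slow convergence of certain log-determinant paths. The bounds of [13, 15] apply to arbitrary nearly optimal points, so they cannot distinguish one barrier from another.

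We work under the following standing assumptions.

**(H1)** Each of $f,G_1,\dots,G_m:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and the kernel of its Hessian does not depend on $x$.

**(H2)** The set $D^0$ is nonempty, $S$ is nonempty and bounded, and $S\cap D^0=\emptyset$.

**(H3)** The barrier $b:\mathbb R_{++}\to\mathbb R$ is twice continuously differentiable, $\beta>0$, and $t\beta(t)$ is nonincreasing.

Assumption (H1) covers affine and convex quadratic functions, smooth strongly convex functions of affine expressions, and the log-sum-exp functions of geometric programming. Assumption (H3) says that $b$ is at least as steep as the logarithm. It holds for the *power barriers* $b_q(t)=t^{-q}$, $q>0$, and $b_0(t)=-\ln t$. We assume no growth condition, no strict complementarity, and no uniqueness of solutions or multipliers.

We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$ as $\sigma\to0+$. The implied constants, and the generic constant $c>0$, may depend on the problem and the barrier.

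Our answer involves an integer $\ell\le\min\{n,m\}$, the *depth* of the problem, defined below. If $f'\ne0$ on $S$, we prove that

$$\|x_\sigma-\bar x\|\asymp\begin{cases}\delta_\sigma^{(1/2)^\ell}&\text{for } b(t)=-\ln t,\\ \delta_\sigma^{(2/3)^\ell}&\text{for } b(t)=1/t,\\ \delta_\sigma&\text{for } b(t)=\exp(\ln^2(1+1/t)).\end{cases}$$

Section 2 proves a two-sided error estimate for all barriers satisfying (H3). Section 3 derives the exact rates, and Section 4 optimizes them over the barrier. The rest of this section contains preliminaries.

By (H3), $b''>0$, the function $\beta$ is a decreasing bijection of $\mathbb R_{++}$, and $b(t)\ge b(1)-\beta(1)\ln t$ for all $t>0$. Also, for $K\ge1$,

$$\beta(u)\le K\beta(v)\ \Longrightarrow\ u\ge v/K.\tag{3}$$

Define $\tau=\tau(\sigma)$ and an increasing bijection $T$ of $\mathbb R_{++}$ by

$$\sigma\beta(\tau)=1,\qquad \frac{\beta(T(t))}{T(t)}=\beta(t).\tag{4}$$

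For $t\le1$ we have $\beta(t)/t\ge\beta(t)$, so $T(t)\ge t$. Then (H3) gives $T(t)^2\beta(t)=T(t)\beta(T(t))\le t\beta(t)$. Thus

$$t\le T(t)\le t^{1/2}\qquad\forall\,t\in(0,1].\tag{5}$$

Set $\tau_0=\tau$ and $\tau_{k+1}=T(\tau_k)$.

We give the objective the index $0$ by putting $G_0=f-\bar f$, $s_0=\tau$ and $\mu_0=\sigma\beta(s_0)=1$. The optimality condition for (2) becomes

$$\sum_{i=0}^m\mu_iG_i'(x_\sigma)=0.\tag{6}$$

Let $A$ be the set of constraints active at all points of $S$, let $A_0=A\cup\{0\}$, and let $N=\{1,\dots,m\}\setminus A$. Averaging solutions gives a point $x^0\in S$ with $G_i(x^0)<0$ for all $i\in N$. In particular, $A\neq\emptyset$ by (H2).

Let $P_i$ be the orthogonal projector onto $(\ker G_i'')^\perp$. If $P_i\xi=0$, then $\langle G_i'(x),\xi\rangle$ does not depend on $x$. Hence the subspace

$$E_i=\{\xi\mid P_i\xi=0,\ \langle G_i'(x),\xi\rangle=0\}$$

does not depend on $x$, and $G_i$ is invariant under translations along it. For $i\in A_0$, the function $G_i$ vanishes on the convex set $S$. Therefore

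$$S-S\subset V:=\bigcap_{i\in A_0}E_i,$$

and for $i\in A_0$ the gradient $a_i=G_i'(x)$ is the same at all $x\in S$. By the Slater condition, there are $\bar\mu_i\ge0$ with

$$a_0+\sum_{i\in A}\bar\mu_ia_i=0.\tag{7}$$

Starting from $I_{-1}=\emptyset$, define for $k=0,1,\dots$

$$C_k=\{\xi\mid\langle a_i,\xi\rangle\le0\ \ \forall i\in A_0,\quad P_i\xi=0\ \ \forall i\in I_{k-1}\},$$

$$I_k=\{i\in A_0\mid \langle a_i,\xi\rangle=0\ \ \forall\xi\in C_k\}.$$

Here $C_0$ is the critical cone at $x^0$. By induction, the cones $C_k$ decrease and the sets $I_k$ increase. This is a version of facial reduction [4], closely related to the degree of singularity in [15]. By adding up suitable elements of $C_k$, we obtain

$$\xi^k\in C_k\quad\text{with}\quad\langle a_i,\xi^k\rangle<0\quad\forall i\in A_0\setminus I_k.\tag{8}$$

**Lemma 1.** *The set $I_0$ contains $0$ and every $i$ with $\bar\mu_i>0$. Moreover, $I_k=A_0$ for some $k\le\min\{n,m\}$.*

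*Proof.* The first assertion follows by multiplying (7) by $\xi\in C_0$.

Suppose that $I_k=I_{k-1}\ne A_0$ for some $k\ge1$. Then $\xi^k\in E_i$ for all $i\in I_k$. By (8), for small $t>0$ the point $x^0+t\xi^k$ is a solution at which the constraints in $A_0\setminus I_k$ are inactive. This contradicts the definition of $A$.

So the sets $I_k$ grow strictly until they reach $A_0$, which takes at most $m$ steps after $I_0$. Each such step lowers the dimension of the span of $C_k$, so there are also at most $n$ steps. $\square$

The least $k$ with $I_k=A_0$ is the *depth* $\ell$ of problem (1). It does not depend on the barrier. By Stiemke's theorem of the alternative, $\ell=0$ if and only if strict complementarity holds at $x^0$. If the solution is unique and quadratic growth holds, the second-order characterization of growth [3, Theorem 3.70] gives $C_1=\{0\}$, and hence $\ell\le1$.

Convergence of barrier trajectories to a center of $S$ is well known in related settings; see [1, 10]. We prove the quantitative form needed here.

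**Proposition 1.** *Assume (H1)–(H3). Then (2) has a solution $x_\sigma$ for every $\sigma>0$, and the following hold as $\sigma\to0+$.*

(i) *For all $i$, $\mu_i=O(1)$ and $s_i\ge c\tau$. Also, $0\le f(x_\sigma)-\bar f\le\delta_\sigma=O(\tau)$. If $a_0\ne0$, then $f(x_\sigma)-\bar f\asymp\delta_\sigma\asymp\tau$.*

(ii) *The points $x_\sigma$ converge to some $\bar x\in S$ with $G_i(\bar x)<0$ for all $i\in N$, and $\|x_\sigma-\bar x\|=O(\operatorname{dist}(x_\sigma-\bar x,V))$.*

*Proof.* Since $S$ is bounded, $f$ grows at least linearly at infinity on $D$. Each $-G_i$ is bounded above by an affine function. The logarithmic lower bound on $b$ now shows that $\varphi_\sigma$ has compact level sets in $D^0$, so $x_\sigma$ exists.

(i) We have $\mu_is_i\le\tau(1+\mu_i)$. This is clear if $s_i\le\tau$, and otherwise $\mu_is_i\le\sigma\tau\beta(\tau)=\tau$. By (6) and convexity,

$$G_0(x_\sigma)-\delta_\sigma\le G_0(x)+\sum_{i=1}^m\mu_iG_i(x)\qquad\forall x\in\mathbb R^n.$$

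Taking $x\in S$ gives $G_0(x_\sigma)\le\delta_\sigma$. Taking a point $\hat x$ with all $G_i(\hat x)\le-\eta<0$, $i\ge1$, gives

$$(\eta-\tau)\sum_{i=1}^m\mu_i\le G_0(\hat x)+m\tau .$$

Thus $\mu_i=O(1)$ and $\delta_\sigma=O(\tau)$. Since $\mu_i=\beta(s_i)/\beta(\tau)$, (3) gives $s_i\ge c\tau$. If $a_0\ne0$, then $\bar\mu\ne0$, and (7) and convexity give $G_0(x_\sigma)\ge\sum_{i\in A}\bar\mu_is_i\ge c\tau$.

(ii) By (i), $\operatorname{dist}(x_\sigma,S)\to0$. Consider $\psi(x)=\sum_{i\in N}b(-G_i(x))$ on the open convex set $\Omega=\{x\mid G_i(x)<0\ \forall i\in N\}$. The set $(x^0+V)\cap\Omega=S\cap\Omega$ is nonempty and bounded, and $\psi$ tends to $+\infty$ at its relative boundary. So $\psi$ has a minimizer $\bar x$ on it.

If $\xi\in V$ and $\psi''(x)[\xi,\xi]=0$, then $\xi\in E_i$ for all $i$, and $\xi=0$ because $S$ is bounded. Thus $\psi''$ is positive definite on $V$. For $w\in V^\perp$, the restriction of $\psi$ to $(\bar x+w+V)\cap\Omega$ therefore has at most one stationary point. By the implicit function theorem, for small $w$ this point exists and is within $O(\|w\|)$ of $\bar x$.

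Since $\varphi_\sigma-\sigma\psi$ is invariant along $V$, the point $x_\sigma$ is such a stationary point, with $\|w\|=\operatorname{dist}(x_\sigma-\bar x,V)\le\operatorname{dist}(x_\sigma,S)\to0$. $\square$

## 2 A Two-Sided Error Estimate for General Barriers

From now on $\bar x$ is the limit in Proposition 1, and $a_i=G_i'(\bar x)$ for all $i=0,\dots,m$. For $x=\bar x+z$, write

$$G_i(x)=G_i(\bar x)+\langle a_i,z\rangle+R_i,\qquad G_i'(x)=a_i+g_i,\qquad\kappa_i=\langle g_i,z\rangle .$$

By (H1), $G_i''=P_iG_i''P_i$ everywhere, and $G_i''(\bar x)$ is positive definite on the range of $P_i$. Hence $g_i=P_ig_i$, and both $\kappa_i$ and $2R_i$ equal $G_i''(\bar x)[z,z]+o(\|P_iz\|^2)$ as $z\to0$. So there is $M\ge1$ such that, for all small $z$ and all $i$,

$$\|a_i\|\le M,\quad\|g_i\|\le M\|P_iz\|,\quad\|P_iz\|^2\le M\kappa_i,\quad 0\le R_i\le\min\{\tfrac35\kappa_i,\|P_iz\|\}.\tag{9}$$

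Multiplying (6) by $x_\sigma-\bar x$ leads only to estimates in terms of the whole gap $\delta_\sigma$. We shall instead use a modification of this vector in which all small components are removed. The construction looks for a gap between scales, a device familiar from layered least squares methods [14].

**Lemma 2.** *Let $B_1,\dots,B_\nu$ be linear maps on $\mathbb R^n$, and let $\varepsilon\in(0,1)$. There is $K_0$ such that, for all $z\in\mathbb R^n$ and $t>0$, there exist $r\in[t,K_0t]$ and $h\in\mathbb R^n$ satisfying, for each $j$,*

$$\|B_jz\|\le r\ \Longrightarrow\ B_jh=0,\qquad\quad\|B_jz\|>r\ \Longrightarrow\ \|z-h\|+r\le\varepsilon\|B_jz\| .$$

*Proof.* Choose $\gamma>0$ such that $\operatorname{dist}(z,\bigcap_{j\in J}\ker B_j)\le\gamma\max_{j\in J}\|B_jz\|$ for all $z$ and all nonempty index sets $J$. Put $\Lambda=(1+\gamma)/\varepsilon$ and $K_0=\Lambda^\nu$.

One of the $\nu+1$ intervals $(\Lambda^kt,\Lambda^{k+1}t]$, $k=0,\dots,\nu$, contains none of the numbers $\|B_jz\|$. Let $r$ be its left endpoint. Let $h$ be the projection of $z$ onto the common kernel of the maps with $\|B_jz\|\le r$, with $h=z$ if there are none. Then $\|z-h\|+r\le(1+\gamma)r=\varepsilon\Lambda r$, while all other maps satisfy $\|B_jz\|>\Lambda r$. $\square$

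The next inequality is the key to all that follows. Its constant does not depend on the weights, which in our application have very different orders of magnitude.

**Proposition 2.** *Assume (H1). There are $K\ge m$ and a neighborhood $U$ of $\bar x$ with the following property. Let $x=\bar x+z\in U$ and $\lambda_0,\dots,\lambda_m\ge0$ satisfy $\sum_{i=0}^m\lambda_iG_i'(x)=0$, and put $d_i=G_i(\bar x)-G_i(x)$. Then*

$$\sum_{i:\ \|P_iz\|>Kt}\lambda_i\|P_iz\|^2\ \le\ K\sum_{i:\ d_i>t}\lambda_id_i\qquad\forall\,t>0.\tag{10}$$

*Proof.* Choose $U$ so that (9) holds. Apply Lemma 2 to the maps $P_i$ and $\langle a_i,\cdot\rangle$, $i=0,\dots,m$, with $\varepsilon=1/(20M^2)$. Let $\hat\kappa_i=\kappa_i$ if $\|P_iz\|>r$, and $\hat\kappa_i=0$ otherwise. Let $\hat d_i=d_i$ if $d_i>t$, and $\hat d_i=0$ otherwise.

If $\|P_iz\|\le r$, then $P_ih=0$, so $\langle g_i,h\rangle=0$. Otherwise, (9) gives $\langle g_i,h\rangle\ge\kappa_i-M\varepsilon\|P_iz\|^2\ge(1-M^2\varepsilon)\kappa_i$. In both cases,

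$$\langle g_i,h\rangle\ge\tfrac9{10}\hat\kappa_i.\tag{11}$$

We claim that

$$-\langle a_i,h\rangle\le\tfrac43\left(\hat d_i+\tfrac35\hat\kappa_i\right).\tag{12}$$

Put $u_i=-\langle a_i,z\rangle=d_i+R_i$. If $|u_i|\le r$, the left-hand side of (12) is zero. If $|u_i|>r$, it is at most $u_i+M\varepsilon|u_i|$, which is negative when $u_i<-r$.

It remains to consider $u_i>r$. Then $r\le\varepsilon u_i$. Also, $d_i\le\hat d_i+r$, and $R_i\le\frac35\hat\kappa_i+r$ by (9). Hence

$$(1-2\varepsilon)u_i\le\hat d_i+\tfrac35\hat\kappa_i .$$

Since $(1+M\varepsilon)/(1-2\varepsilon)\le4/3$, the claim follows.

By (11) and (12), $\langle G_i'(x),h\rangle\ge\frac1{10}\hat\kappa_i-\frac43\hat d_i$. Multiplying by $\lambda_i$ and summing gives

$$\sum_i\lambda_i\hat\kappa_i\le\tfrac{40}3\sum_i\lambda_i\hat d_i .$$

In view of (9) and $r\le K_0t$, this proves (10) with $K=\max\{K_0,14M,m\}$. $\square$

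As a first consequence, the error in the directions in which a constraint is curved is controlled by the slack of that constraint.

**Corollary 1.** *Assume (H1)–(H3). For all small $\sigma$,*

$$\|P_j(x_\sigma-\bar x)\|\le2K\,T(s_j),\qquad j=0,\dots,m.\tag{13}$$

*Proof.* Let $z=x_\sigma-\bar x$, and suppose that $P_jz\ne0$. Apply (10) with $\lambda_i=\mu_i$ and $t=\|P_jz\|/(2K)$. We have $d_0\le0$ and $d_i\le s_i$ for $i\ge1$. So by (H3), each term of the right-hand sum is at most $\sigma t\beta(t)$. Thus

$$4K^2t^2\sigma\beta(s_j)\le Km\,\sigma t\beta(t).$$

It follows that $\beta(s_j)\le\beta(t)/t$, which by (4) means that $t\le T(s_j)$. $\square$

**Theorem 1.** *Assume (H1)–(H3). Then*

$$\|x_\sigma-\bar x\|\asymp\operatorname{dist}(x_\sigma,S)\asymp\max_{i\in A}|G_i(x_\sigma)|.\tag{14}$$

*Proof.* Let $z=x_\sigma-\bar x$ and $\bar s=\max_{i\in A}s_i$. By local Lipschitz continuity, $\bar s=O(\operatorname{dist}(x_\sigma,S))$. So it suffices to prove that $\|z\|=O(\bar s)$.

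For $i\in A$, (9) gives $|\langle a_i,z\rangle|=s_i+R_i\le\bar s+\|P_iz\|$. By (7), $a_0$ is a linear combination of these $a_i$. Proposition 1(ii) and the definition of $V$ then yield

$$\|z\|=O\Big(\bar s+\max_{j\in A_0}\|P_jz\|\Big).\tag{15}$$

Apply (10) with $\lambda_i=\mu_i$ and $t=\bar s$. Only indices $i\in N$ can occur on the right. For them, $\mu_i=O(\sigma)$ and $|d_i|=O(\|z\|)$, so the right-hand side is $O(\sigma\|z\|)$.

For $j\in A_0$ we have $s_j=O(\bar s)$; for $j=0$ this follows from Proposition 1(i). Hence, by (H3), $\mu_j\ge\sigma\beta(1)/s_j\ge c\sigma/\bar s$ for small $\sigma$. Consequently, either $\|P_jz\|\le K\bar s$ or $\|P_jz\|^2=O(\bar s\|z\|)$. Now (15) gives $\|z\|=O(\bar s+(\bar s\|z\|)^{1/2})$, and therefore $\|z\|=O(\bar s)$. $\square$

Estimate (14) is algorithm-based in the sense of [8]. It fails for general feasible points, even for the minimization of a linear function over a disk.

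## 3 Exact Convergence Rates

We now find the order of each slack. For the exact upper bound we use the regularity condition

$$T(2t)=O(T(t))\quad\text{as } t\to0+.\tag{16}$$

**Theorem 2.** *Assume (H1)–(H3). For all small $\sigma$,*

$$c\,\tau_k\le s_i\le c^{-1}\tau^{2^{-k}}\qquad\forall i\in I_k\setminus I_{k-1},\quad k=0,\dots,\ell,\tag{17}$$

*and $\|x_\sigma-\bar x\|\ge c\,\tau_\ell$. If (16) also holds, then $s_i\asymp\tau_k$ for all $i\in I_k\setminus I_{k-1}$, and*

$$\|x_\sigma-\bar x\|\asymp\tau_\ell.\tag{18}$$

*Proof.* Let $z=x_\sigma-\bar x$ and $\rho_k=\max_{i\in I_k}s_i$. Note that $\rho_k\ge s_0=\tau$ and $\rho_k\to0$.

We begin with the upper bounds. Hoffman's lemma [7] states that the distance to the solution set of a fixed consistent linear system is at most a constant times the residual. We apply it to the system defining $C_k$.

For $i\in A_0$, convexity gives $\langle a_i,z\rangle\le G_i(x_\sigma)$. The right-hand side is negative for $i\in A$ and is $O(\tau)$ for $i=0$. For $i\in I_{k-1}$, (13) gives $\|P_iz\|\le2KT(\rho_{k-1})$. Also, $\tau\le T(\rho_{k-1})$ by (5). Hence $\operatorname{dist}(z,C_0)=O(\tau)$, and $\operatorname{dist}(z,C_k)=O(T(\rho_{k-1}))$ for $k\ge1$.

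For $i\in I_k\cap A$, the vector $a_i$ is orthogonal to $C_k$, so $s_i\le-\langle a_i,z\rangle\le M\operatorname{dist}(z,C_k)$. Thus

$$\rho_0=O(\tau),\qquad\rho_k=O(T(\rho_{k-1})),\quad k\ge1.$$

By induction, (5) gives $\rho_k=O(\tau^{2^{-k}})$, and (16) gives $\rho_k=O(\tau_k)$.

For the lower bounds, by (3) it suffices to prove that

$$\beta(s_i)=O(\beta(\tau_k))\qquad\forall i\in A_0\setminus I_{k-1}.\tag{19}$$

For $k=0$, this is the boundedness of the multipliers. Assume (19) for some $k$. From (6), with $\xi^k$ as in (8),

$$\sum_{i=0}^m\beta(s_i)\langle G_i'(x_\sigma),\xi^k\rangle=0.\tag{20}$$

The terms with $i\in I_{k-1}$ vanish, because $\xi^k\in E_i$. The terms with $i\in N$ are bounded, and hence are $O(\beta(\tau_{k+1}))$.

Let $i\in I_k\setminus I_{k-1}$. Then $\langle a_i,\xi^k\rangle=0$, so by (9) and (13) the corresponding term is $O(\beta(s_i)T(s_i))$. If $s_i\ge\tau_k$, then

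$$\beta(s_i)T(s_i)=\beta(T(s_i))\le\beta(\tau_{k+1}).$$

If $s_i<\tau_k$, then (19) gives

$$\beta(s_i)T(s_i)=O(\beta(\tau_k)T(\tau_k))=O(\beta(\tau_{k+1})).$$

For the remaining indices $i\in A_0\setminus I_k$, (8) gives $\langle G_i'(x_\sigma),\xi^k\rangle\le-c$ for small $\sigma$. So (20) forces $\beta(s_i)=O(\beta(\tau_{k+1}))$ for each of them. This is (19) for $k+1$.

The assertions on $\|z\|$ follow from Theorem 1, since $I_\ell\setminus I_{\ell-1}$ meets $A$ and $\tau_0\le\dots\le\tau_\ell$. $\square$

By (17), for small $\sigma$ the set $A$ consists exactly of the constraints with $s_i\le1/\ln(1/\tau)$. This is an identification rule of the type introduced in [5]. It makes the two-sided estimate (14) computable without knowledge of $S$ or $\ell$.

For the barrier $b_q$ we have $\tau\asymp\sigma^{1/(q+1)}$ and $T(t)=t^{(q+1)/(q+2)}$, so (16) holds. Theorem 2 and Proposition 1(i) give the following.

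**Corollary 2.** *Assume (H1) and (H2). Let $b=b_q$ with $q\ge0$, and put $\theta=(q+1)/(q+2)$. Then*

$$\|x_\sigma-\bar x\|\asymp\sigma^{\theta^\ell/(q+1)}.$$

*If $f'(\bar x)\ne0$, then also $\|x_\sigma-\bar x\|\asymp\delta_\sigma^{\theta^\ell}$.*

In particular, suppose that the solution is unique and quadratic growth holds. Then the error of the inverse barrier method is $O(\sigma^{1/3})$, and it is $O(\delta_\sigma^{2/3})$ if $f'(\bar x)\ne0$. Within our class, the estimate $O(\delta_\sigma^{1/2})$ of [8, Theorem 5(ii)] can therefore be attained only when $f'(\bar x)=0$, as it is in [8, Example 2].

## 4 Error Estimates and the Choice of the Barrier

We compare barriers by measuring the error against three quantities: the parameter $\sigma$, the duality gap, and the norm of the Hessian of the subproblem. For the first comparison, put

$$\alpha_0=1,\qquad\alpha_1=\tfrac12,\qquad\alpha_\ell=\frac{(\ell-1)^{\ell-1}}{\ell^\ell}\quad(\ell\ge2).$$

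**Theorem 3.** *Let (1) be any problem of depth $\ell$ satisfying (H1) and (H2). If $\|x_\sigma-\bar x\|=O(\sigma^\alpha)$ for some barrier satisfying (H3), then $\alpha\le\alpha_\ell$. The exponent $\alpha_\ell$ is attained by the logarithmic barrier if $\ell\le2$, and by $t^{-(\ell-2)}$ if $\ell\ge3$.*

*Proof.* Attainment follows from Corollary 2. By Theorem 2, the assumed estimate implies that $\tau_\ell=O(\sigma^\alpha)$. From (4) and (H3), for small $\sigma$,

$$\sigma\beta(1)/\tau_\ell\le\sigma\beta(\tau_\ell)=\tau_1\cdots\tau_\ell\le\tau_\ell^{\,\ell}.$$

Hence $\alpha\le1/(\ell+1)$, which settles the cases $\ell=0,1$.

Let $\ell\ge2$, and put $y_k=\ln\beta(\tau_k)$. Then $y_0=\ln(1/\sigma)$ and $y_{\ell-1}-y_\ell=\ln(1/\tau_\ell)$. Define

$$\vartheta=\limsup_{t\to0+}\frac{\ln\beta(T(t))}{\ln\beta(t)}\in[0,1].$$

Since $\sigma\mapsto\tau_{\ell-1}$ is an increasing bijection of $\mathbb R_{++}$, there is a sequence $\sigma\to0+$ along which $y_\ell/y_{\ell-1}\to\vartheta$. Along this sequence,

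$$\alpha-o(1)\le\frac{y_{\ell-1}-y_\ell}{y_0}=\Big(1-\frac{y_\ell}{y_{\ell-1}}\Big)\prod_{k=1}^{\ell-1}\frac{y_k}{y_{k-1}}\le(1-\vartheta)\vartheta^{\ell-1}+o(1).$$

The maximum of $(1-\vartheta)\vartheta^{\ell-1}$ on $[0,1]$ is $\alpha_\ell$. $\square$

The best exponent is thus asymptotic to $1/(e\ell)$, whereas the logarithmic barrier gives $2^{-\ell}$. The inverse barrier is optimal exactly for problems of depth three. Since $\ell\le n$, the barrier $t^{-n}$ gives the rate $O(\sigma^{1/(e(n+1))})$ without knowledge of the depth.

We turn to the duality gap, and ask which barriers recover the estimate $O(\delta_\sigma)$ that [8] obtains under linear growth. Call $b$ *steep* if there is $L\ge2$ such that

$$\beta(Lt)\le Lt\,\beta(t)\quad\text{for all small } t>0.\tag{21}$$

**Theorem 4.** *Assume (H1)–(H3), and let $f'\ne0$ on $S$.*

(i) *If $b$ is steep or $\ell=0$, then*

$$\|x_\sigma-\bar x\|\asymp f(x_\sigma)-\bar f\asymp\delta_\sigma .$$

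(ii) *If $\ell\ge1$ and $\|x_\sigma-\bar x\|=O(\delta_\sigma)$, then $b$ is steep.*

(iii) *Every steep barrier satisfies $b(t)\ge\exp(c\ln^2t)$ for small $t$. The barrier $b_*(t)=\exp(\ln^2(1+1/t))$ satisfies (H3) and is steep.*

*Proof.* By (4), inequality (21) is equivalent to $T(t)\le Lt$.

(i) If $b$ is steep, then $T(t)\asymp t$ near zero by (5). So (16) holds, and (18) gives $\|x_\sigma-\bar x\|\asymp\tau$. If $\ell=0$, the same relation follows from (14) and (17). It remains to apply Proposition 1(i).

(ii) By Theorem 2 and Proposition 1(i), $T(\tau)\le\tau_\ell=O(\|x_\sigma-\bar x\|)=O(\tau)$. As $\sigma\to0+$, the quantity $\tau$ takes all small positive values.

(iii) Let $j$ be the integer part of $\ln(1/t)/(2\ln L)$, so that $L^jt\le t^{1/2}$. For small $t$, applying (21) $j$ times gives

$$\beta(1)\le\beta(L^jt)\le t^{j/2}\beta(t).$$

Hence $\ln\beta(t)\ge c\ln^2t$. The bound on $b$ follows from $b(t)\ge b(1)+t\beta(2t)$, valid for $t\le1/2$.

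For $b_*$, put $\lambda(t)=\ln(1+1/t)$. Then $t\beta(t)=2\lambda(t)b_*(t)/(1+t)$ is positive and decreasing, so (H3) holds. Since $\lambda(2t)=\lambda(t)-\ln2+O(t)$, we have $\beta(2t)/\beta(t)=O(t^{2\ln2})=o(t)$. Thus (21) holds with $L=2$. $\square$

**Example 1.** Let $m=n$, $f(x)=x_1$, $G_i(x)=x_{i+1}^2-x_i$ for $i<n$, and $G_n(x)=-x_n$. Chains of this kind are the standard examples of poor error bounds. Here $S=\{0\}$, $I_k=\{0,\dots,k+1\}$ for $0\le k\le n-1$, and $\ell=n-1$.

The feasible points $x_i=t^{2^{n-i}}$, $t>0$, show that no estimate $\|x\|=O(f(x)^\alpha)$ with $\alpha>2^{1-n}$ holds on $D$ near zero. For $n=11$, the exact exponent of $\delta_\sigma$ in the error is $1/1024$ for the logarithmic barrier, about $0.017$ for the inverse barrier, about $0.42$ for $t^{-10}$, and $1$ for $b_*$.

One might expect a steeper barrier to pay for its accuracy with a larger Hessian. The next result shows that, at equal accuracy, the Hessian for $b_*$ has the smallest possible order in the worst case.

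**Proposition 3.** *Assume (H1) and (H2), and let $f'\ne0$ on $S$. Put $e_\sigma=\|x_\sigma-\bar x\|$, $H_\sigma=\|\varphi_\sigma''(x_\sigma)\|$ and $\chi(r)=r^{-1}\ln(1/r)$.*

(i) *For $b=b_q$, it holds that $H_\sigma\asymp e_\sigma^{-((q+2)/(q+1))^\ell}$.*

(ii) *For $b=b_*$, it holds that $H_\sigma=O(\chi(e_\sigma))$.*

(iii) *For the problem of minimizing $x_1+x_2^2/2$ subject to $-x\le0$, every barrier satisfying (H3) has $\limsup_{\sigma\to0+}H_\sigma/\chi(e_\sigma)\ge1$.*

*Proof.* With $\omega=b''/\beta$, we have

$$\varphi_\sigma''(x_\sigma)[\xi,\xi]=\sum_{i=0}^m\mu_iG_i''(x_\sigma)[\xi,\xi]+\sum_{i=1}^m\mu_i\,\omega(s_i)\langle G_i'(x_\sigma),\xi\rangle^2 .$$

All terms are nonnegative, $\mu_i=O(1)$, and $c\tau\le s_i=O(1)$.

(i) Here $\omega(t)=(q+1)/t$, so $H_\sigma=O(1/\tau)$. By (7), there is $j\in A$ with $\bar\mu_ja_j\ne0$. Then $j\in I_0$, so $s_j\asymp\tau$ and $\mu_j\asymp1$. Thus $H_\sigma\asymp1/\tau$, and (18) gives the assertion.

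(ii) Differentiating $\ln\beta$ gives $\omega(t)=O(\chi(t))$ as $t\to0+$. Hence $H_\sigma=O(\chi(\tau))$, and $e_\sigma\asymp\tau$ because $b_*$ is steep.

(iii) For this problem $x_\sigma=(\tau,T(\tau))$. So $H_\sigma\ge\omega(\tau)$ and $e_\sigma\ge T(\tau)$. Suppose that the assertion fails. Since $\chi$ decreases on $(0,1)$, there is $\gamma<1$ with $\omega(t)\le\gamma\chi(T(t))$ for all small $t$. Then (4) gives

$$\ln\frac1{T(t)}=\int_t^{T(t)}\omega(u)\,du\le\gamma\,T(t)\chi(T(t))=\gamma\ln\frac1{T(t)},$$

a contradiction. $\square$

The last two examples show that neither part of (H1) can be dropped from Theorem 1 or Theorem 4(i), whichever barrier satisfying (H3) is used.

**Example 2.** Let $\zeta$ be a smooth convex nondecreasing function on $\mathbb R_+$, constant near zero, with $\zeta(r)=r$ for $r\ge1/2$. For an even integer $p\ge4$, let

$$f(x)=x_1+\zeta(r(x))-x_2+x_2^p,\qquad r(x)=\big(x_1^2+(1+x_2)^2\big)^{1/2},\qquad G(x)=-x_1 .$$

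The data are smooth and convex, but the kernel of $f''$ varies. Since $f(x)\ge f(0)+x_1+x_2^p$, we have $S=\{0\}$. The proof of Proposition 1(i) does not use the kernel assumption, so $x_\sigma\to0$.

At $x=x_\sigma$, stationarity gives $\mu_1\to1$ and $px_2^{p-1}=1-(1+x_2)/r(x)\asymp x_1^2$. Hence $s_1\asymp\delta_\sigma$, while $\|x_\sigma\|\asymp\delta_\sigma^{2/(p-1)}$.

**Example 3.** Let $f(x)=x_1$, $G_1(x)=2x_2^2-2x_1$ and $G_2(x)=-2x_2^2-x_1$. The Hessians are constant, but $G_2$ is not convex. At the solution $\bar x=0$, MFCQ, strict complementarity and quadratic growth all hold. We have

$$\frac{\partial\varphi_\sigma}{\partial x_2}(x)=4\sigma x_2\big(\beta(-G_1(x))-\beta(-G_2(x))\big).$$

On the axis $x_2=0$, the second derivative in $x_2$ is $4\sigma(\beta(2x_1)-\beta(x_1))<0$. So every minimizer has $x_2\ne0$ and $s_1=s_2$. This gives $x_1=4x_2^2$, $s_1=s_2=6x_2^2$ and $\mu_1=\mu_2=1/3$. Therefore $|x_2|=\delta_\sigma^{1/2}/2$.

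## 5 Concluding Remarks

Under (H1)–(H3) and the regularity condition (16), the exact order of the error depends on the problem only through its depth, and on the barrier only through the scale $\tau$ and the map $T$. Each level of degeneracy costs one application of $T$. By (5), the logarithmic barrier has the largest such map, the square root. Steep barriers are exactly those for which the cost is a constant factor.

Our estimates are asymptotic and concern exact solutions of the subproblems. They give no bound on the constants or on the work needed to follow the trajectory. We leave open whether a Newton-type path-following method can turn the rates of Theorems 3 and 4 into a smaller number of iterations on degenerate problems.
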